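# On the consistency of Pólya tree estimates of location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Freedman showed that a symmetrized Dirichlet prior with a Cauchy base can give inconsistent estimates of a center of symmetry. The Dirichlet is the Pólya tree whose splits at level $m$ are beta$(a_m,a_m)$ with $a_m$ proportional to $2^{-m}$. We determine how far the failure extends. Suppose the base is a $t$ density and $a_m$ decays at most geometrically, or the base is any smooth, positive, even density and $a_m$ is bounded away from zero. Then the posterior is consistent at every smooth, compactly supported, symmetric density if and only if $a_m\to\infty$. For a $t$ base, a normal prior on the location, and nonincreasing $a_m$ with $\inf a_{m+1}/a_m>0$, there is a sampling density for which the posterior variance tends to zero in probability while the Bayes estimate stays away from the truth, falling on each side with limiting probability $\frac12$.

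## 1. Consistency in the location problem

A quantity $\theta$ is measured repeatedly, with errors whose distribution is symmetric about zero but otherwise unknown. A Bayesian puts a prior on the error distribution as well as on $\theta$. Will the posterior find $\theta$?

For the Dirichlet prior, Diaconis and Freedman (1986a, Theorem 2) showed that it may not. The Dirichlet picks discrete distributions, and the usual remedy is a prior that picks densities. Pólya trees include both kinds, and a wide range in between. We show that the dividing line for consistency lies inside that middle range. The results are stated in this section, earlier work is reviewed in Section 2, and the proofs are in the appendices.

*Pólya trees.* Call $[j2^{-m},(j+1)2^{-m})\subset[0,1)$ a *cell of level $m$*. Fix positive numbers $a_1,a_2,\ldots$. Each cell of level $m-1$ passes an independent beta$(a_m,a_m)$ fraction of its mass to its left half, and the rest to its right half. This defines a random probability on the unit interval.

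Let $g$ be an even, positive, continuously differentiable density on the line, the *base*, and put
$$A(y)=\int_{-|y|}^{|y|}g.$$
Let $G$ be the symmetric distribution which $A$ carries to the random probability just defined. The law of $G$ is the *symmetrized Pólya tree*. Three cases are familiar; see Ferguson (1974) and Lavine (1992).

- If $a_m=a2^{-m}$, it is the symmetrized Dirichlet with base measure $a\,g(y)\,dy$, and $G$ is discrete.
- If $a_m=1$, it is a prior of Dubins and Freedman (1967), and $G$ is continuous but singular.
- If $\sum1/a_m<\infty$, then $G$ has a density (Kraft, 1964).

*The location problem.* The model is $X_i=\theta+\varepsilon_i$, the $\varepsilon_i$ being independent with distribution $G$. Under the prior, $G$ is a symmetrized Pólya tree, and $\theta$ is independent of $G$ with a positive continuous density $f$. Write $\pi_n$ for the posterior of $\theta$ given $X_1,\ldots,X_n$, and $\hat\theta_n$ for its mean. The data will in fact be drawn from a density, and then the version of the posterior does not matter (Lemma A.1). The posterior is *consistent* if it converges weakly to point mass at the true center, almost surely.

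**THEOREM 1.** *Suppose $a_m\to\infty$. Let the data have density $h(x-\theta_0)$, where $h$ is even and*
$$\int h(x)\log\frac{h(x)}{g(x-t)}\,dx<\infty\quad\text{for all $t$ near }0.$$
*For every $\delta>0$ there is an $\eta>0$ such that, almost surely, $\pi_n\{|\theta-\theta_0|\ge\delta\}\le e^{-\eta n}$ for all large $n$.*

Let $\mathcal H$ be the class of even, infinitely differentiable, compactly supported densities with a unique maximum at $0$. The Diaconis–Freedman counterexample belongs to this class. When the data come from $h\in\mathcal H$, the true center is $0$.

**THEOREM 2.** *Assume one of the following.*

(a) $\inf a_m>0$.

(b) *For some positive $r$ and $p$, $a_m\ge r^m$ for all $m$ and $|\log g(y)|\le p\log(2+|y|)$ for all $y$.*

*Then the posterior is consistent at every $h\in\mathcal H$ if and only if $a_m\to\infty$. If $a_m\not\to\infty$, there are $h\in\mathcal H$, positive $\delta$ and $\eta$, and nonrandom $n_1<n_2<\cdots$ such that, almost surely, $\pi_{n_j}[-\delta,\delta]\le e^{-\eta n_j}$ for all large $j$.*

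For monotone sequences, the failure occurs at all large sample sizes and carries over to the Bayes estimate.

**THEOREM 3.** *Let $g$ be a $t$ density, for instance the Cauchy, and let $f$ be standard normal. Suppose $a_m$ is nonincreasing and $\inf a_{m+1}/a_m>0$. There are $h\in\mathcal H$ and positive $\delta$ and $\eta$ with the following properties.*

(i) *Almost surely, $\pi_n[-2\delta,2\delta]\le e^{-\eta n}$ for all large $n$.*

(ii) *The variance of $\pi_n$ tends to $0$ in probability.*

(iii) *$P\{\hat\theta_n>\delta\}\to\frac12$ and $P\{\hat\theta_n<-\delta\}\to\frac12$.*

**REMARKS.** (1) The Diaconis–Freedman prior is the case $a_m=a2^{-m}$ of Theorem 3. The theorem also covers $a_m=ar^m$ for every $0<r\le1$, and $a_m=am^{-s}$ for every $s>0$.

(2) Discreteness is not needed for inconsistency, and densities are not needed for consistency. Both $a_m=1$ and $a_m=\log(m+1)$ make $G$ continuous and singular; singularity follows from Kakutani's theorem on product martingales. The first prior fails at some $h\in\mathcal H$, and the second fails at none.

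(3) With a normal base, the Dirichlet is consistent throughout $\mathcal H$, as can be read off from Theorem 1 of Diaconis and Freedman (1986a). So the condition on $g$ in (b) cannot simply be dropped. By (a), replacing this Dirichlet by the continuous prior with $a_m=1$ destroys consistency.

(4) In the Diaconis–Freedman example, $|\hat\theta_n|$ converges in probability to a constant. Theorem 3 does not assert this. For constant $a_m$ it is false at our $h$, as shown at the end of Appendix D.

Here is the idea behind the proofs. A statistician who believes the center is $\theta$ reflects the data about $\theta$, and tries to learn
$$h_\theta(x)=\tfrac12[h(x)+h(2\theta-x)].$$
The resulting loss of log likelihood per observation is
$$J(h,\theta)=\int h\log(h/h_\theta),$$
which lies in $[0,\log2]$ and vanishes only at the true center.

There is a second loss, incurred in cells that hold only a few observations. After $n$ observations, the log predictive density near $x$ is on average about
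$$\log h_\theta(x)-V\big(nh_\theta(x)/g(x-\theta)\big),$$
where the function $V$ depends only on $(a_m)$. If $a_m\to\infty$, the second loss is negligible. For the Dirichlet, $V(\lambda)$ is close to $\log\lambda$ plus a constant, so $h_\theta$ cancels and the Diaconis–Freedman criterion remains. For constant $a_m$, $V$ is asymptotically periodic in $\log\lambda$.

The main point is that $V$ cannot flatten out unless $a_m\to\infty$. We then take $h$ to be a wide plateau with a ripple of relative height $\tau$. Moving $\theta$ costs order $\tau^2$ through $J$, and can gain order $\tau$ through $V$.

## 2. Connections with earlier work

The Dirichlet counterexample is proved in Diaconis and Freedman (1986b). Doss (1984, 1985) obtained parallel results for related priors and for the median. Linero (2026) gives a recent example of inconsistency with a different cause, a prior on the total mass of the Dirichlet.

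On the positive side, Ghosal, Ghosh and Ramamoorthi (1999) proved consistency in the location problem for symmetrized Pólya trees with $\sum a_m^{-1/2}<\infty$, under regularity conditions on $h$. Amewou-Atisso et al. (2003) treat regression. These arguments need prior mass in Kullback–Leibler neighborhoods of a density. Such mass is available when $\sum1/a_m<\infty$ (Ghosal and van der Vaart, 2017, Chapter 7), but not when $G$ is singular.

Barron (1986) traced the trouble with the Dirichlet to its exponentially small marginal likelihood. The proof of Theorem 1 follows him and Schwartz (1965) in combining tests with a lower bound on that likelihood. The added ingredient is the deterministic bound of Lemma A.2.

Two other ideas are borrowed. Periodic terms in dyadic sums of Poisson expectations are well known from the analysis of digital trees; see Flajolet, Gourdon and Dumas (1995). The proof of Theorem 3(ii) uses the coupling method of Chatterjee (2019) for bounding fluctuations from below.

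## 3. Conclusion

Under the conditions of Theorem 2, consistency turns on whether the prior becomes sure that very small intervals split evenly. Any rate of approach will do. Otherwise, opinions about fine structure contribute a term of order $n$ to the log likelihood, and this can outweigh the evidence about symmetry.

The results are asymptotic, and the exponent $\eta$ in the counterexamples may be very small. We do not know whether the lower bound on $a_m$ in Theorem 2(b) can be removed.

## APPENDIX A

**The posterior, and the proof of Theorem 1.** With $(a)_j=a(a+1)\cdots(a+j-1)$, let
$$w_a(j,k)=\frac{2^{j+k}(a)_j(a)_k}{(2a)_{j+k}},\qquad \Lambda^M(u_1,\ldots,u_n)=\prod_{m=1}^M\prod_Qw_{a_m}(j_Q,k_Q).$$
Here $Q$ runs over the cells of level $m-1$, and $j_Q,k_Q$ count the $u_i$ in its two halves. Put
$$L^M(\theta)=\Lambda^M\big(A(X_1-\theta),\ldots,A(X_n-\theta)\big)\prod_{i=1}^ng(X_i-\theta).$$
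For distinct $u_i$, the product $\Lambda^M$ is eventually constant in $M$. Call the final value $\Lambda$, and define $L(\theta)$ accordingly.

Let $\theta_{ij}=\frac12(X_i+X_j)$. Call the sample *generic* if the $\theta_{ij}$, $i\le j$, are distinct. For a generic sample define
$$\nu_n(d\theta)=f(\theta)L(\theta)\,d\theta+\sum_{i<j}\omega_{ij}\delta_{\theta_{ij}}(d\theta),$$
$$\omega_{ij}=\frac{f(\theta_{ij})L^M(\theta_{ij})\,2^{-M}\tau_M}{4g(X_i-\theta_{ij})},\qquad \tau_M=\prod_{m>M}\frac{a_m+1}{2a_m+1}.\tag{A.1}$$
In (A.1), $M$ is any level at which, for $\theta=\theta_{ij}$, only the pair $i,j$ shares a cell. The value does not depend on this choice.

**LEMMA A.1.** *On generic samples, the joint law of $\theta$ and the data under the prior is $\nu_n(d\theta)\,dx_1\cdots dx_n$. Hence every version of $\pi_n$ equals $\nu_n/\nu_n(\mathbb R)$ for Lebesgue almost all samples.*

**PROOF.** The points $U_i=A(\varepsilon_i)$ fall in specified cells of level $M$ with probability $2^{-Mn}\Lambda^M$. Given this, the groups in different cells are independent, and a point alone in its cell is uniform there. Two points sharing a cell coincide with probability $\tau_M$, and their common value is then uniform in the cell.

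A generic sample can arise in only two ways. The $U_i$ may be distinct, which gives the first term of $\nu_n$. Or there is exactly one tie $U_i=U_j$, and $\varepsilon_j=-\varepsilon_i$. The signs are opposite with probability $\frac12$, and the map from $(\theta,(\varepsilon_k)_{k\ne j})$ to the sample has Jacobian $2$. This gives (A.1). Finally, $\nu_n(\mathbb R)$ is positive, and is finite almost everywhere. □

**LEMMA A.2.** *If $a_m\ge a$ for all $m>M$, then for any distinct $u_1,\ldots,u_n$,*
$$\log\Lambda\ge\log\Lambda^M-n\sum_{i\ge1}\frac1{2i(a+i-1)}.$$

**PROOF.** If $k\ge j$, then $w_a(j,k+1)\ge w_a(j,k)$. Also,
$$\frac{w_a(i-1,i-1)}{w_a(i,i)}=1+\frac1{2(a+i-1)}.$$
So for $m>M$,
$$\log w_{a_m}(j,k)\ge-\sum_{i=1}^{\min(j,k)}\frac1{2(a+i-1)}.$$
Cut the tree at a level where the points are separated. The cells holding at least $i$ points form a tree with at most $n/i$ leaves. Thus at most $n/i$ cells have $i$ or more points in both halves. Now sum over $i$. □

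**PROOF OF THEOREM 1.** By translating $f$, take $\theta_0=0$. Fix $\theta$ near $0$. The points $A(X_i-\theta)$ have a density $q$, given by
$$q(A(x-\theta))=h_\theta(x)/g(x-\theta).\tag{A.2}$$
Let $q_M$ be its average over the cells of level $M$. By the strong law and Stirling's formula, $n^{-1}\log\Lambda^M\to\int q_M\log q_M$ almost surely.

Let $M\to\infty$. The sum in Lemma A.2 tends to $0$ as $a\to\infty$, so Fatou's lemma gives
$$\liminf n^{-1}\log\Lambda\ge\int q\log q=\int h(x)\log\frac{h(x)}{g(x-\theta)}\,dx-J(h,\theta).$$
Thus $\liminf n^{-1}\log[L(\theta)/\prod h(X_i)]\ge-J(h,\theta)$ almost surely. Since $h\le2h_\theta$,
$$J(h,\theta)\le\int\frac h{h_\theta}(h-h_\theta)\le\int|h-h_\theta|\to0\quad\text{as }\theta\to0.$$
By Fubini's theorem and Fatou's lemma, for every $\eta>0$,
$$e^{\eta n}\nu_n(\mathbb R)\Big/\prod h(X_i)\to\infty\quad\text{almost surely}.\tag{A.3}$$

Let $\beta=\int h(x)\arctan(x+\delta)\,dx>0$. Let $E_n$ be the event
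$$\sum\arctan(X_i+\delta)\ge n\beta/2,\qquad\sum\arctan(X_i-\delta)\le-n\beta/2.$$
Under $h$, almost surely $E_n$ occurs for all large $n$. By Hoeffding's inequality there is a $c>0$ such that $E_n$ has probability at most $e^{-cn}$ under every $(\theta,G)$ with $G$ symmetric and $|\theta|\ge\delta$. By Lemma A.1,
$$E_h\Big[1_{E_n}\,\nu_n\{|\theta|\ge\delta\}\Big/\prod h(X_i)\Big]\le e^{-cn}.$$
Markov's inequality, the Borel–Cantelli lemma and (A.3) complete the proof. □

## APPENDIX B

**The function $V$.** From here on, $a_m\ge r^m$ for some $r>0$. This holds in Theorems 2 and 3. The letter $C$ denotes constants which may change from line to line. Put
$$b(a)=\log(1+1/a),\qquad b_m=b(a_m),\qquad b_0=0,\qquad d_m=b_{m+1}-b_m.$$
Then $b_m=O(m)$. With $\xi_x$ Poisson of mean $x$, define
$$l_a(x)=E\log(1+\xi_x/a),\qquad e_a(x)=l_{2a}(2x)-l_a(x),\qquad V(\lambda)=\sum_{m\ge1}e_{a_m}(2^{-m}\lambda).$$
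Since $l_a'(x)=E\,b(a+\xi_x)$, and $b(a+k)\le2/(k+1)$ for $k\ge1$,
$$|e_a'(x)|\le2b(a),\qquad0\le xl_a'(x)\le2+b(a)xe^{-x}.\tag{B.1}$$
In particular, the series for $V$ converges and may be differentiated term by term. For $k\ge1$ we have $|\log[(a+k)/(a+x)]|\le|\log(k/x)|$, so
$$|l_a(x)-\log(1+x/a)|\le Cx^{-1/2}+e^{-x}\log(1+x/a)\quad\text{for }x\ge1.\tag{B.2}$$

For $0\le a<\infty$, let
$$k_a(t)=\frac{t(1-t)^{a-1}}{-\log(1-t)}\,1_{(0,1)}(t),$$
and let $k_\infty=0$. Put $j_a(t)=k_{2a}(t/2)-k_a(t)$. Frullani's integral gives $\int k_a=b(a)$ for $a>0$. Replacing $a$ by $a+\xi_x$ and taking expectations,
$$l_a'(x)=\int k_a(t)e^{-xt}dt,\qquad e_a'(x)=\int j_a(t)e^{-xt}dt.$$

Clearly $k_a(t)\le1/(1-t)$. We also have, uniformly in $a\in[0,\infty]$,
$$|j_a(t)|\le C|t|\tag{B.3}$$
for $0<t\le\frac12$, and for the analytic continuation to small $t$ with $|\arg t|\le\pi/4$. Indeed, for small $t$ each of the two terms of $j_a$ has the form $(1+O(t))e^{-az}$ with $z=t+O(t^2)$. The two exponentials differ by at most $Ca|t|^2e^{-a|t|/2}\le C|t|$.

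For a $C^1$ function $\varphi$ on $[0,\infty)$, let $\|\varphi\|=\sup_s(1+s)^3(|\varphi(s)|+|\varphi'(s)|)$. For $0<a<\infty$ put
$$\mathcal R_a\varphi=\int j_a\varphi-b(a)[2\varphi(2)-\varphi(1)],\qquad\rho_a(x)=e_a(x)-b(a)(e^{-x}-e^{-2x}).$$

**LEMMA B.1.** *Uniformly in $a>0$ and $x>0$,*
$$|\mathcal R_a[\varphi(x\,\cdot)]|\le C\|\varphi\|\min(1,x^{-2}),$$
$$|\rho_a'(x)|\le C\min(1,x^{-2}),\qquad|\rho_a(x)|\le C\min(x,x^{-1}).$$
*Moreover, $\rho_a(x)$ extends to a continuous function of $(a,x)\in[0,\infty)^2$.*

**PROOF.** Using $\int k_a=b(a)$,
$$\begin{aligned}\mathcal R_a\varphi={}&\int_0^{1/2}j_a\varphi+\int_{1/2}^2k_{2a}(t/2)[\varphi(t)-\varphi(2)]\,dt-\int_{1/2}^1k_a(t)[\varphi(t)-\varphi(1)]\,dt\\&+2\varphi(2)\Big[b(2a)-b(a)-\int_0^{1/4}k_{2a}\Big]+\varphi(1)\int_0^{1/2}k_a.\end{aligned}$$
Here $|b(2a)-b(a)|\le\log2$. Each term extends continuously to $a\in[0,\infty)$, and
$$|\mathcal R_a\varphi|\le C\int_0^{1/2}t|\varphi(t)|\,dt+C\sup_{[1/2,2]}(|\varphi|+|\varphi'|).$$
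This gives the first bound. The rest follows because $\rho_a'(x)=\mathcal R_a[e^{-x\,\cdot}]$ and $\rho_a(0)=0$, while $\rho_a(\infty)=0$ by (B.2). □

We can now write
$$V(\lambda)=B(\lambda)+\sum_{m\ge1}\rho_{a_m}(2^{-m}\lambda),\tag{B.4}$$
$$B(\lambda)=\sum_{m\ge1}b_m\big(e^{-2^{-m}\lambda}-e^{-2^{1-m}\lambda}\big)=\sum_{m\ge0}d_m\big(1-e^{-2^{-m}\lambda}\big).$$
By Lemma B.1, both $V-B$ and $\lambda(V-B)'$ are bounded. Therefore
$$|V(\lambda)|+|\lambda V'(\lambda)|\le C\log(2+\lambda).\tag{B.5}$$
If $d_m$ is bounded, so is $\lambda V'(\lambda)$. If $\inf a_m>0$, then $V$ itself is bounded.

The next lemma is the main step.

**LEMMA B.2.** *Suppose $d_m$ is bounded. Let $\lambda_j\to\infty$ with $a_{\lfloor\log_2\lambda_j\rfloor}$ bounded. Along a subsequence, $V(\lambda_j\,\cdot)-V(\lambda_j)$ converges locally uniformly on $(0,\infty)$ to a nonconstant real analytic function.*

**PROOF.** After extracting a subsequence and rescaling, we may suppose that $\lambda_j=2^k$, where $k\to\infty$ through a set of integers on which $a_k$ is bounded. Extracting again, suppose $a_{k+m}\to\alpha_m\in[0,\infty]$ for every $m\in\mathbb Z$. Then $\alpha_0<\infty$.

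Let $\sigma_m=2^{k-m}$ and $\Gamma_k(s)=\sum_{m\ge1}j_{a_m}(s/\sigma_m)$. Then
$$2^kV'(2^kz)=\int_0^\infty\Gamma_k(s)e^{-zs}ds.\tag{B.6}$$
Summation by parts gives
$$\int\Gamma_k\varphi=\sum_{m\ge0}d_m\sigma_m\varphi(\sigma_m)+\sum_{m\ge1}\sigma_m\mathcal R_{a_m}[\varphi(\sigma_m\,\cdot)].$$
So $|\int\Gamma_k\varphi|\le C\|\varphi\|$, uniformly in $k$. Thus the functions (B.6) are analytic and locally uniformly bounded on $\operatorname{Re}z>0$. By Montel's theorem a subsequence converges locally uniformly. We must show that the limit is not zero.

Suppose it is. Any $C^1$ function with compact support in $(0,\infty)$ has the form $e^{-s}F(e^{-s})$ with $F\in C^1[0,1]$. Approximating $F$ by polynomials in $C^1[0,1]$ approximates the function in $\|\cdot\|$ by combinations of exponentials. So $\int\Gamma_k\varphi\to0$ for all such $\varphi$. On compact subsets of $(0,\infty)$ containing no power of $2$, (B.3) shows that $\Gamma_k$ converges boundedly to the continuous function
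$$\Gamma(s)=\sum_{m\in\mathbb Z}j_{\alpha_m}(2^ms).$$
Hence $\Gamma(s)=0$ whenever $s$ is not a power of $2$.

Fix $m$. For $2^{-m-1}<s<2^{-m+1}$,
$$\Gamma(s)=\Big[\sum_{i<m}j_{\alpha_i}(2^is)+k_{2\alpha_m}(2^{m-1}s)\Big]+\Big[k_{2\alpha_{m+1}}(2^ms)-k_{\alpha_m}(2^ms)\Big].$$
The first bracket is real analytic on the whole interval, by the complex form of (B.3). The second vanishes for $s>2^{-m}$. So the first vanishes there, and hence throughout the interval. The second must then vanish for $s<2^{-m}$ as well, which forces $2\alpha_{m+1}=\alpha_m$.

Thus $\alpha_m=\alpha_02^{-m}$ for all $m$. The series for $\Gamma$ now telescopes, and for $1<s<2$,
$$\Gamma(s)=\lim_{i\to-\infty}k_{\alpha_02^{-i}}(2^is)=e^{-\alpha_0s}>0.$$
This is a contradiction. □

**LEMMA B.3.** *Suppose $a_m\not\to\infty$, and fix $0<\epsilon<\frac12$. There are $\lambda_j\to\infty$ and $s_j\ge1$ such that the functions*
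$$v_j(z)=[V(\lambda_jz)-V(\lambda_j)]/s_j$$
*satisfy $|zv_j'(z)|\le C(z^\epsilon+z^{-\epsilon})$ and converge locally uniformly to a nonconstant real analytic function. If $\inf a_m>0$, they are uniformly bounded.*

**PROOF.** If $d_m$ is bounded, use Lemma B.2 with $s_j=1$. This includes the case $\inf a_m>0$.

Otherwise, let $i\to\infty$ along a sequence with $|d_i|\to\infty$. Choose $k$ to maximize $|d_k|2^{-\epsilon|k-i|}$, which is possible because $d_k=O(k)$. Then $|d_k|\to\infty$, and $|d_{k+m}|\le2^{\epsilon|m|}|d_k|$ for all $m\ge-k$. Take $\lambda_j=2^k$ and $s_j=|d_k|$. By (B.4),
$$v_j'(z)=\sum_{m\ge-k}\frac{d_{k+m}}{|d_k|}\,2^{-m}e^{-2^{-m}z}+O\Big(\frac1{s_jz}\Big).$$
This gives the bound. Along a subsequence all the coefficients converge. The limit of $v_j'$ is then the Laplace transform of a signed measure with an atom of size $\pm1$ at the point $1$. It is therefore analytic and not identically zero. □

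**LEMMA B.4.** *Suppose $a_m$ is nonincreasing and $\inf a_{m+1}/a_m>0$. Then $d_m$ is bounded, $B$ is nondecreasing, and*
$$V(\lambda)=B(\lambda)+\Phi(\lambda)+o(1)\quad\text{as }\lambda\to\infty,$$
*where $\Phi$ is continuous, $\Phi(2\lambda)=\Phi(\lambda)$, and $0<\max\Phi-\min\Phi<\log2$.*

**PROOF.** We have $d_0>0$, and $0\le d_m\le\log(a_m/a_{m+1})$ for $m\ge1$. Let $a=\lim a_m\ge0$. By (B.4) and Lemma B.1, the expansion holds with
$$\Phi(\lambda)=\sum_{m\in\mathbb Z}\rho_a(2^{-m}\lambda).$$
This function depends only on $a$. In studying it we may therefore take $a_m=a+1/m$. Then $d_m\to0$, so $\lambda B'(\lambda)\to0$, and
$$V(2^kz)-V(2^k)\to\Phi(z)-\Phi(1).$$
By Lemma B.2, $\Phi$ is not constant.

For this sequence, $2a_{m+1}\ge a_m$ and $2a_1\ge1$. Since $l_a'$ decreases in $a$,
$$V'(\lambda)=l_{2a_1}'(\lambda)+\sum_{m\ge1}2^{-m}\big(l_{2a_{m+1}}'-l_{a_m}'\big)(2^{-m}\lambda)\le E\frac1{1+\xi_\lambda}\le\frac1\lambda.$$
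So $\Phi(z\lambda)-\Phi(\lambda)\le\log z$ for $z\ge1$. If $\Phi$ has its minimum at $\lambda$, it has its maximum at some $z\lambda$ with $1\le z<2$. □

## APPENDIX C

**A law of large numbers for the likelihood.** Let the data come from $h\in\mathcal H$, with support in $[-R_0,R_0]$. We consider $|\theta|\le T_n$ in two settings.

(I) $T_n$ is a fixed integer.

(II) $T_n=n$, and the assumptions of Theorem 3 hold.

In either setting there is a $\kappa\ge1$ such that, for large $n$, $|x|\le R_0$ and $|\theta|\le T_n+1$,
$$g(x-\theta)\ge n^{-\kappa},\qquad C^{-1}\le\frac{g(x-\theta)}{g(\theta)}\le C,\qquad|g'(x-\theta)|\le Cg(\theta)\le C.\tag{C.1}$$
Put
$$M=\lceil(\kappa+8)\log_2n\rceil,\qquad\Delta=2^{-\lceil(2\kappa+22)\log_2n\rceil}.$$
The *grid* consists of the multiples $t$ of $\Delta$ with $|t|\le T_n$. Its size is polynomial in $n$. Let $I_t=[t,t+\Delta)$.

For $0\le i<n$, let $N_m$ be the number of $X_1,\ldots,X_i$ for which $A(X-\theta)$ lies in the same cell of level $m$ as $A(x-\theta)$. Define
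$$Y_i(x,\theta)=\log g(x-\theta)+\sum_{m=1}^M\Big[\log\Big(1+\frac{N_m}{a_m}\Big)-\log\Big(1+\frac{N_{m-1}}{2a_m}\Big)\Big].$$
Adding the observations one at a time gives
$$\log L^M(\theta)=\sum_{i=0}^{n-1}Y_i(X_{i+1},\theta),\qquad|Y_i(x,\theta)|\le C\log^2n\quad\text{for }|x|\le R_0.\tag{C.2}$$

We will use two standard inequalities; see McDiarmid (1989). A sum of $k$ martingale differences, each bounded by $c$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/2kc^2)$; this is Azuma's inequality. The same bound holds for the deviation from its mean of a function of $k$ independent variables, if changing one variable changes the function by at most $c$.

**LEMMA C.1.** *Almost surely for all large $n$, at every grid point $t$,*
$$|\log\nu_n(I_t)-\log f(t)-\log L^M(t)|\le C\log^2n.$$

**PROOF.** By Borel–Cantelli, the following two statements hold for all large $n$.

First, the $\theta_{ij}$, $i\le j$, are at least $n^{-6}$ apart. The chance of failure is $O(n^{-2})$.

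Second, as $\theta$ runs over any one $I_t$, at most one observation changes its cell of level $M$. A given observation does so with probability at most $C2^M\Delta$. So the chance of failure is at most $C(n/\Delta)n^2(2^M\Delta)^2=O(n^{-3})$.

By the second statement, (C.1) and (C.2), $\log(fL^M)$ varies by $O(\log^2n)$ on $I_t$. It remains to deal with the levels beyond $M$.

Suppose $i$ and $j$ share a cell of level $M+k-1$ at $\theta$, where $k\ge1$. By (C.1),
$$\min\{|X_i-X_j|,\,2|\theta-\theta_{ij}|\}=\big||X_i-\theta|-|X_j-\theta|\big|\le2^{-k}n^{-8}.$$
By the first statement,
$$|\theta-\theta_{ij}|\le2^{-k}n^{-8},\tag{C.3}$$
and at most one pair ever shares a cell of level $M$ as $\theta$ runs over $I_t$. Where no pair does, $L=L^M$. Where the pair first separates at level $M+k$,
$$\frac L{L^M}=2^k\,\frac{a_{M+k}}{2a_{M+k}+1}\prod_{M<m<M+k}\frac{a_m+1}{2a_m+1}.\tag{C.4}$$

The coefficients of $2^k$ in (C.4) are probabilities of disjoint events, so their sum is at most $1$. By (C.3), $\int_{I_t}L/L^M\le\Delta+2n^{-8}$. The atom, if there is one, is at most $f(\theta_{ij})L^M(\theta_{ij})$ by (A.1). This proves the upper bound.

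On at least half of $I_t$ we have $|\theta-\theta_{ij}|\ge\Delta/4$. There $k=O(\log n)$ by (C.3), so $L/L^M\ge n^{-C}$ by (C.4). This proves the lower bound. □

For real $i\ge0$ and $h(x)>0$, put
$$S_i(x,\theta)=\log h_\theta(x)-V\big(ih_\theta(x)/g(x-\theta)\big).$$

**LEMMA C.2.** *Fix a bounded measurable $\chi$, and positive $\eta$ and $D$. Uniformly over grid points $t$ and integers $i$ with $n/\log^3n\le i<n$,*
$$P\Big\{\Big|\int\chi(x)h(x)[Y_i(x,t)-S_i(x,t)]\,dx\Big|>\eta\Big\}=O(n^{-D}).$$

**PROOF.** Take $|\chi|\le1$. Let $p_Q=P\{A(X_1-t)\in Q\}$. Let $p_m=p_m(x)$ be this probability for the cell of level $m$ containing $A(x-t)$. We compare both $Y_i$ and $S_i$ with
$$\mu(x)=\log g(x-t)+\sum_{m=1}^M[l_{a_m}(ip_m)-l_{2a_m}(ip_{m-1})].$$

*Step 1: $Y_i$ and $\mu$.* The integral $\int\chi h(Y_i-\mu)$ is a sum of $2M$ expressions
$$\sum_Qc_Q[\log(1+N_Q/a)-l_a(ip_Q)].$$
Here $Q$ runs over one level, $N_Q$ is the count in $Q$, $|c_Q|\le p_Q$, and $a\ge n^{-C}$. We show that each expression is $O(n^{-1/10})$, except with probability smaller than every power of $1/n$.

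For cells with $p_Q>n^{-3/4}$, Chernoff's bound gives $|N_Q/(ip_Q)-1|\le n^{-1/10}$ with the required probability. Now use (B.2).

Consider the sum over the other cells. Changing one observation changes it by at most $2n^{-3/4}b(a)=O(n^{-3/4}\log n)$. So it is within $n^{-1/10}$ of its mean with the required probability. Binomial$(i,p)$ and Poisson$(ip)$ variables can be coupled with mean absolute difference at most $ip^2$. Hence the mean is at most $b(a)n^{-1/2}$ in absolute value.

*Step 2: $\mu$ and $S_i$.* Let $m_0$ be the least nonnegative integer with $2^{-m_0}\le g(t)$. By (C.1), the density (A.2), with $\theta=t$, has Lipschitz constant at most $C4^{m_0}$. Its value at $A(x-t)$, which we call $q$, is at least $2^{m_0}h(x)/C$.

Suppose a nonnegative Lipschitz function takes the value $q$ at a point of an interval, and its Lipschitz constant times the length of the interval is $yq$. Then its average over the interval lies between $q/(1+2y)$ and $q(1+y)$. Therefore
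$$|\log(2^mp_m/q)|\le C2^{m_0-m}/h(x).\tag{C.5}$$

First let $h(x)\ge\log^{-3}n$. Fix a positive integer $j_0$. Put $m_1=m_0+j_0$ and $m_2=m_0+\lfloor\frac12\log_2n\rfloor$. For $m\le m_2$ and large $n$, both $ip_m$ and $iq2^{-m}$ exceed $n^{1/3}$, by (C.5) at $m_2$ and monotonicity.

The $a_m$ with $m\le m_1$ are bounded: in setting (I) because $m_0$ is bounded, and in setting (II) by assumption. By (B.2) and (C.5), the terms of the sum in $\mu$ with $m\le m_1$ add up to
$$\log(2^{m_1}p_{m_1})+o(1)=\log q+O(2^{-j_0}/h(x))+o(1).$$
Likewise, $\sum_{m\le m_1}e_{a_m}(iq2^{-m})=o(1)$.

For $m_1<m\le M$, compare the $m$th term of $\mu$ with
$$-e_{a_m}(iq2^{-m})=l_{a_m}(iq2^{-m})-l_{2a_m}(iq2^{1-m}),$$
using (B.1) and (C.5). For $m\le m_2$, the relevant derivatives $zl_a'(z)$ are at most $3$, so the total error is $O(2^{-j_0}/h(x))$. For $m>m_2$ they are $O(\log n)$, so the total error is $O(n^{-1/2}\log^4n)$. Finally, by (B.1),
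$$\sum_{m>M}|e_{a_m}(iq2^{-m})|\le CM2^{-M}n^{1+\kappa}=o(1).$$
Since $q\,g(x-t)=h_t(x)$, we have shown that
$$|\mu(x)-S_i(x,t)|\le C2^{-j_0}/h(x)+o(1).$$
Here $C$ does not depend on $j_0$, and the $o(1)$ is uniform in $x$, $t$ and $i$.

Where $0<h(x)<\log^{-3}n$, use the bound $|\mu|+|S_i|\le C\log^2n+|\log h(x)|$, which follows from Jensen's inequality and (B.5). Because $h$ has compact support, we obtain
$$\int h|\mu-S_i|\le C2^{-j_0}+o(1).$$
Now let $j_0\to\infty$. □

Let $W(\lambda)=\int_0^1V(s\lambda)\,ds$. For real $n>0$ define
$$K_n(\theta)=\int h(x)\big[\log h_\theta(x)-W\big(nh_\theta(x)/g(x-\theta)\big)\big]dx.$$
Thus $nK_n(\theta)=\int_0^n\int h(x)S_i(x,\theta)\,dx\,di$. By (B.5), changing $n$ by at most $1$ changes $K_n$ by $o(1)$, uniformly for $|\theta|\le T_n$.

**PROPOSITION C.1.** *Almost surely, uniformly over the grid,*
$$\log\nu_n(I_t)=\log f(t)+nK_n(t)+o(n).$$

**PROOF.** By Azuma's inequality, each term in (C.2) may be replaced by $\int hY_i$, with total error $o(n)$. The indices $i<n/\log^3n$ contribute $O(n/\log n)$, both to this sum and to $nK_n$. For the other indices, Lemma C.2 replaces $Y_i$ by $S_i$, and (B.5) replaces the sum over $i$ by an integral. The exceptional probabilities remain summable after a union bound over $i$ and the grid. Now apply Lemma C.1. □

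## APPENDIX D

**The counterexamples.** For an even function $H\ge0$, not necessarily a density, define $H_\theta$ and $J(H,\theta)\ge0$ as in Section 1. Put
$$\bar H_\theta(y)=\tfrac12[H(y+\theta)+H(y-\theta)],\qquad D_v(H,\theta)=\int\!\!\int_{H(y)}^{\bar H_\theta(y)}v(z/g(y))\,dz\,dy.$$
Adding a constant to $v$ does not change $D_v$.

The bracket in the definition of $K_n(\theta)$ is symmetric about $\theta$, so the factor $h$ in front of it may be replaced by $h_\theta$. Also, $zW(\lambda z)=\int_0^zV(\lambda z')\,dz'$. Consequently, if $h=cH$ and $V(ncz)-V(nc)=s\,v(z)$, then
$$K_n(\theta)-K_n(0)=-c\,[J(H,\theta)+sD_v(H,\theta)].\tag{D.1}$$

**LEMMA D.1.** *Let $0<\epsilon<\frac12$. Let $\mathcal V$ be a family of $C^1$ functions on $(0,\infty)$ with $v(1)=0$ and $|zv'(z)|\le C(z^\epsilon+z^{-\epsilon})$. Suppose either that $\mathcal V$ is uniformly bounded, or that $|\log g(y)|\le p\log(2+|y|)$ with $(p+2)\epsilon<1$.*

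*Suppose there are an even $\psi\in C_c^\infty$ and positive $T$ and $\eta_0$ such that each $v\in\mathcal V$ has a $\theta_v\in[0,T]$ with*
$$\int\psi(y)\big[v(1/g(y+\theta_v))-v(1/g(y))\big]dy\le-\eta_0.\tag{D.2}$$
*Then there are $h=cH\in\mathcal H$ and positive $\delta$ and $\eta$ such that, for all $v\in\mathcal V$,*
$$J(H,\theta_v)+D_v(H,\theta_v)\le-3\eta,\qquad|D_v(H,\theta)|\le\eta\quad\text{for }|\theta|\le3\delta.$$
*The functions $J(H,\cdot)$ and $D_v(H,\cdot)$ are equicontinuous on bounded sets. For some $R$, the density $h$ is positive on $[-R,R]$ and locally constant off a closed set of measure less than $R/2$.*

**PROOF.** Let $w$ be even and smooth, with $0\le w\le1$, equal to $1$ on $[-1,1]$ and to $0$ off $[-1.1,1.1]$. For small $\tau>0$ and large $R$, start with
$$H(y)=w(y/R)^2+\tau\psi(y).$$
The estimates below are uniform in $v\in\mathcal V$ and $0\le\theta\le T$. First,
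$$J(H,\theta)\le\int\frac{(H-H_\theta)^2}{H_\theta}\le\int\big(\sqrt{H(x)}-\sqrt{H(x-2\theta)}\big)^2dx\le4T^2\int\big((\sqrt H)'\big)^2\le C\Big(\tau^2+\frac1R\Big).$$

Next consider $D_v$. Within distance $T$ of the support of $\psi$, both $H$ and $\bar H_\theta$ are $1+O(\tau)$. This region contributes
$$\tau\int(\bar\psi_\theta-\psi)(y)\,v(1/g(y))\,dy+O(\tau^2).$$
At $\theta=\theta_v$ the integral equals the left side of (D.2), by symmetry.

Elsewhere, $|\bar H_\theta-H|\le CR^{-2}$, and only $|y|\le2R$ matters. If $\mathcal V$ is uniformly bounded, the contribution is $O(1/R)$. In the other case, $|v(z/g(y))|\le Cz^{-\epsilon}R^{p\epsilon}$ for $0<z\le1$, and the contribution is $O(R^{-1+(p+2)\epsilon})$. Altogether,
$$J(H,\theta_v)+D_v(H,\theta_v)\le-\tau\eta_0+C\tau^2+o(1)\quad\text{as }R\to\infty.$$
Choose $\tau$ small and then $R$ large, so that the right side is at most $-4\eta$ for some $\eta>0$.

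To get a unique maximum at $0$, add $\beta(y/\zeta)$ to $H$. Here $\beta$ is smooth, even and supported in $[-1,1]$, with $\beta(0)=2\max H$ and $0\le\beta(y)\le\beta(0)(1-y^2)$ on that interval. For small $\zeta$ the maximum is unique. The change in $H$ is bounded and is confined to a set of measure $2\zeta$. For bounded $y$ and $z$ we have $|v(z/g(y))|\le Cz^{-\epsilon}$, and
$$J(H,\theta)=\int H\log H-\int\bar H_\theta\log\bar H_\theta.$$
So $J+D_v$ changes by $O(\zeta)$, which can be made less than $\eta$.

The same two facts give the equicontinuity, and hence $\delta$, since $D_v(H,0)=0$. Finally, $H$ is locally constant outside a fixed bounded interval and the set $R\le|y|\le1.1R$. Their total measure is less than $R/2$ when $R$ is large. □

**COROLLARY D.1.** *Let the data come from this $h$. Let $n$ run through an infinite set of integers. Suppose that for each such $n$ there are a real $n'$ with $|n'-n|\le1$, an $s\ge1$ and a $v\in\mathcal V$ with $V(n'cz)-V(n'c)=s\,v(z)$. Then, almost surely, $\pi_n[-2\delta,2\delta]\le e^{-c\eta n/2}$ for all large $n$ in the set.*

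**PROOF.** Use setting (I) with a sufficiently wide grid. Let $t^*$ be the grid point nearest $\theta_v$. For large $n$, $J+D_v\le-2\eta$ at $t^*$. Since $J\ge0$ and $s\ge1$, (D.1) gives
$$K_{n'}(t^*)-K_{n'}(0)\ge2cs\eta,\qquad K_{n'}(t)-K_{n'}(0)\le cs\eta\quad\text{for }|t|\le3\delta.$$
Now apply Proposition C.1. □

**PROOF OF THEOREM 2.** Sufficiency follows from Theorem 1. Suppose $a_m\not\to\infty$. Apply Lemma B.3, with $(p+2)\epsilon<1$ in case (b), and call the limit $v$.

The values of $1/g$ fill an interval, and $v$ is analytic and nonconstant. So $v(1/g(T))\ne v(1/g(0))$ for some $T>0$. Let $\psi$ be a narrow even bump at $0$, with the sign that makes the left side of (D.2) negative for this $v$ and $\theta_v=T$. By locally uniform convergence, (D.2) holds for all $v_j$ with $j$ large, with a common $\eta_0$.

Apply Lemma D.1 to this family. Then apply Corollary D.1 with $n'=\lambda_j/c$ and $n_j=\lfloor n'\rfloor$, passing to an increasing subsequence. □

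**PROOF OF THEOREM 3.** *Part (i).* Let $\mathcal V$ consist of the functions $V(\lambda\,\cdot)-V(\lambda)$ with $\lambda$ large. They satisfy $|zv'(z)|\le C$, since $d_m$ is bounded. We verify (D.2), using Lemma B.4.

Choose $y_0>0$ with $g(0)>2g(y_0)$. Let $-\psi$ be a smooth even probability density which is positive exactly on $(-y_0,y_0)$. As $y$ runs over this interval, $\lambda/g(y)$ covers a full period of $\Phi$. By continuity and periodicity, there is an $\eta_0>0$ with
$$\int(-\psi(y))\,\Phi(\lambda/g(y))\,dy\le\max\Phi-3\eta_0\quad\text{for all }\lambda.$$
For a $t$ density, $g(y+\theta)/g(\theta)\to1$ as $\theta\to\infty$, uniformly for $|y|\le y_0$. Choose $T_0\ge2y_0$ so that
$$|\Phi(\lambda/g(y+\theta))-\Phi(\lambda/g(\theta))|\le\eta_0$$
for all $\lambda$, $|y|\le y_0$ and $\theta\ge T_0$. Choose $T>T_0$ with $g(T_0)\ge2g(T)$.

For each $\lambda$ there is now a $\theta\in[T_0,T]$ with $\Phi(\lambda/g(\theta))=\max\Phi$. Also, $g(y+\theta)\le g(y)$ for $|y|\le y_0$, and $B$ is nondecreasing. Therefore
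$$\int(-\psi(y))\big[V(\lambda/g(y+\theta))-V(\lambda/g(y))\big]dy\ge2\eta_0-o(1)$$
as $\lambda\to\infty$. This gives (D.2). Take $h$ from Lemma D.1. Corollary D.1 applies to all large $n$ and proves (i).

*Part (ii): the tails.* Take $T_1\ge2R_0$ so large that $2g(x-\theta)\le g(x)$ for $|x|\le R_0$ and $|\theta|\ge T_1$. For such $\theta$ we have $h_\theta=h/2$ wherever $h>0$.

By Lemma B.4, for $\lambda'\ge\lambda$ the difference $W(\lambda')-W(\lambda)$ is bounded below by a constant, and by $\min\Phi-\max\Phi-o(1)$ as $\lambda\to\infty$. Dominated convergence gives
$$\limsup_n\sup_{|\theta|\ge T_1}[K_n(\theta)-K_n(0)]\le-\log2+\max\Phi-\min\Phi<0.$$
By Proposition C.1 in setting (II), the posterior mass of $T_1+1\le|\theta|\le n$ is exponentially small. By Lemma A.1,
$$E_h\int_{|\theta|>n}\theta^2\,d\nu_n\le(\max h)^n\int_{|\theta|>n}\theta^2f(\theta)\,d\theta=O(e^{-n^2/4}).$$
On the other hand, $\nu_n(\mathbb R)\ge e^{-Cn\log n}$ eventually, by Proposition C.1 and (B.5). Hence
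$$\int_{|\theta|>T_1+1}\theta^2\,d\pi_n\to0\quad\text{almost surely}.\tag{D.3}$$

*Part (ii): separating two values of $\theta$.* It is enough to show that every sequence of sample sizes has a subsequence along which (ii) holds. By Lemma B.2, we may suppose that $V(n\,\cdot)-V(n)\to v$, where $v$ is analytic and nonconstant and $|zv'(z)|\le C$.

We claim that any two points $\theta\ne\theta'$ have neighborhoods $U$ and $U'$ with
$$\pi_n(U)\,\pi_n(U')\to0\quad\text{in probability}.\tag{D.4}$$
Twice the variance is $\iint(\theta-\theta')^2d\pi_n\,d\pi_n$. So (D.3), (D.4) and compactness will prove (ii).

Let $E$ be the closed exceptional set of Lemma D.1. The sets $E$, $2\theta-E$ and $2\theta'-E$ cannot cover $(-R,R)$. Choose a compact interval $I\subset(-R,R)$ of positive length that misses all three. On $I$, the density $h$ is a positive constant. Moreover, $h_t$ equals a constant $c_1>0$ on $I$ for all $t$ near $\theta$, and a constant $c_2>0$ for all $t$ near $\theta'$. Put
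$$F_1(x)=v(c_1/g(x-\theta)),\qquad F_2(x)=v(c_2/g(x-\theta')).$$

Suppose $F_2-F_1$ were constant on $I$. By analyticity it would be constant on the line. Then $F_1$ would be symmetric about both $\theta$ and $\theta'$, and so periodic. But $F_1'\to0$ at infinity, because $g'/g\to0$. Thus $F_1$, and hence $v$, would be constant, which is false.

There is therefore a function $\chi$, vanishing off $I$, with $|\chi|\le1$, $\int\chi h=0$ and $\int\chi h(F_2-F_1)=3\eta_1>0$. Let $k=\lfloor n^{1/3}\rfloor$. Choose small half-open intervals $U$ and $U'$ with dyadic endpoints, containing $\theta$ and $\theta'$ in their interiors, such that for large $n$,
$$\int\chi(x)h(x)[S_i(x,t)-S_i(x,t')]\,dx\ge2\eta_1\tag{D.5}$$
whenever $t\in U$, $t'\in U'$ and $n-k\le i<n$.

*Part (ii): the coupling.* Summing over grid points, let
$$Z=\log\sum_{t\in U}L^M(t)-\log\sum_{t'\in U'}L^M(t').$$
This is a symmetric function of the sample. Form a second sample by replacing the last $k$ observations with independent draws from $(1+\chi)h$. Let $Z'$ be the corresponding value.

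After a random permutation, the second sample has density
$$\binom nk^{-1}\sum_{|\mathcal S|=k}\ \prod_{j\in\mathcal S}(1+\chi(x_j))$$
relative to the first. Let $\mathcal S$ and $\mathcal S'$ be independent random $k$-subsets of $\{1,\ldots,n\}$. The second moment of this density is at most
$$E\,2^{|\mathcal S\cap\mathcal S'|}\le\sum_j\binom kj\Big(\frac kn\Big)^j=\Big(1+\frac kn\Big)^k\to1.$$
So the laws of $Z$ and $Z'$ differ by $o(1)$ in variation.

The same calculation gives a bounded second moment for the first $i$ observations, when $n-k\le i<n$. Since $Y_i$ is symmetric in those observations, the Cauchy–Schwarz inequality shows that Lemma C.2 also holds for the second sample.

Apply Azuma's inequality and Lemma C.2 to the last $k$ terms of (C.2), in each sample. The earlier terms agree. With probability tending to $1$, passing to the second sample changes $\log L^M(t)$ by
$$\sum_{i=n-k}^{n-1}\int\chi(x)h(x)S_i(x,t)\,dx,$$
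up to an error of at most $\eta_1k/2$, simultaneously at all grid points. By (D.5), $P\{Z'\ge Z+\eta_1k\}\to1$. Therefore
$$P\{Z\ge-\eta_1k/2\}\le P\{Z'\ge\eta_1k/2\}+o(1)=P\{Z\ge\eta_1k/2\}+o(1).$$
So $|Z|\ge\eta_1k/2$ with probability tending to $1$. By Lemma C.1, $\log[\pi_n(U)/\pi_n(U')]=Z+O(\log^2n)$. This proves (D.4), and with it (ii).

*Part (iii).* By (i), (ii) and Chebyshev's inequality, $P\{|\hat\theta_n|\le\delta\}\to0$. Since $f$, $g$ and $h$ are even, $\hat\theta_n$ has a symmetric distribution. □

**PROOF OF REMARK 4.** Let $a_m=a$ for all $m$. Then $V$ is bounded and $V=b(a)+\Phi+o(1)$. Fix $\gamma>0$. Up to $o(1)$, the difference $K_n(\pm\gamma)-K_n(0)$ is a continuous periodic function of $\log_2n$. The terms involving $\Phi$ cancel on averaging over a period, so the mean of this function is $-J(h,\gamma)<0$.

By equicontinuity and Proposition C.1, the posterior mass of a neighborhood of $\{-\gamma,\gamma\}$ tends to $0$ along a subsequence. By Theorem 3(ii), $|\hat\theta_n|$ cannot converge to $\gamma$ in probability. By (iii), it cannot converge to $0$. □

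## REFERENCES

AMEWOU-ATISSO, M., GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* **9** 291–312.

BARRON, A. R. (1986). Discussion of "On the consistency of Bayes estimates." *Ann. Statist.* **14** 26–30.

CHATTERJEE, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* **47** 2140–2171.

DIACONIS, P. and FREEDMAN, D. (1986a). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

DIACONIS, P. and FREEDMAN, D. (1986b). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

DOSS, H. (1984). Bayesian estimation in the symmetric location problem. *Z. Wahrsch. verw. Gebiete* **68** 127–147.

DOSS, H. (1985). Bayesian nonparametric estimation of the median, Parts I and II. *Ann. Statist.* **13** 1432–1464.

DUBINS, L. and FREEDMAN, D. (1967). Random distribution functions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2** 183–214.

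FERGUSON, T. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2** 615–629.

FLAJOLET, P., GOURDON, X. and DUMAS, P. (1995). Mellin transforms and asymptotics: harmonic sums. *Theoret. Comput. Sci.* **144** 3–58.

GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77** 181–193.

GHOSAL, S. and VAN DER VAART, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press.

KRAFT, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1** 385–388.

LAVINE, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **20** 1222–1235.

LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

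SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* **4** 10–26.
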